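# Ensemble Bootstrapping Needs One Estimator per Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Double Q-learning (DQL) and Ensemble Bootstrapped Q-Learning (EBQL) are regarded as underestimating algorithms, because they select an action with one estimator and evaluate it with others. We show that this guarantee does not survive bootstrapping. In three-step MDPs, both can overestimate as much as Q-learning, whatever the ensemble size. We then study all ensemble methods that respect a unanimous verdict of their members, including clipped, Maxmin, randomized and adaptive ensembles. Such a method can avoid overestimation in every MDP of horizon $H$ if and only if it has at least $H$ members. We also determine the minimax overestimation of this class at high confidence, including the leading constant. It is attained either by plain Q-learning or by $H$ estimators arranged in a ring. Finally, we give three-state MDPs in which online tabular DQL and EBQL overestimate every action value.

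## 1 Introduction

Q-learning (QL; Watkins & Dayan, 1992) bootstraps from a maximum of noisy estimates and therefore overestimates (Thrun & Schwartz, 1993). The standard remedy separates the selection of an action from its evaluation. Van Hasselt (2010) does this with two estimators, and Peer et al. (2021) with $K$. Both prove that their estimator of a *single* maximum has non-positive bias. On this basis, DQL and EBQL are described as trading overestimation for underestimation.

Peer et al. ask what is gained by having more than two estimators, and answer in the one-step problem. An action value, however, is a *nested* maximum. After one backup, each member of an ensemble has been influenced by the data of other members. The independence needed for the next backup is then lost, even in a tabular agent whose members never share a sample.

In this work we answer their question for nested maxima. The main observation is that, by chance, some action will look good to all $K$ members at once, and the ensemble will accept it. Each backup discards errors on which the members disagree and keeps the unanimous ones. We show that $K$ backups are enough for the unanimous errors to create a positive bias.

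**The main results are the following.**

- DQL and EBQL can overestimate as much as QL at horizon three, including the leading constant (Theorem 1). Their online versions overestimate in three-state MDPs (Theorem 6).
- Avoiding overestimation at horizon $H$ takes exactly $H$ members (Theorem 2). With $K\le H-2$, every choice of selection and evaluation weights leaves a bias of the same order as that of QL (Theorem 3).
- The minimax overestimation at confidence $1-\delta$ is given by the bound for QL, with the number of actions $A$ replaced by $\min\{A,1/\delta\}$ (Theorem 4).
- A ring of $2H$ members has no positive bias, and its average has the upper tail bound of a fixed policy evaluated on half of the data (Theorem 5).

## 2 Preliminaries

### 2.1 Finite-Horizon Reinforcement Learning

Except in Section 6, we consider finite undiscounted MDPs of horizon $H\ge2$. Each state has a *height* $h\in[H]$, the number of remaining steps. An action at height $h$ yields a reward $r$ and a state $s'$ of height $h-1$. Height zero is terminal and has value zero. We write $V^\pi,Q^\pi$ for the values of a policy and $V^*,Q^*$ for the optimal values.

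The class $\mathcal M(H,A,\sigma)$ consists of the MDPs with at most $A$ actions per state that satisfy the following noise condition. There are numbers $\sigma_h$ with $\sum_h\sigma_h^2\le\sigma^2$ such that, for every deterministic policy $\pi$ and every pair $(s,a)$ of height $h$,
$$\mathbb E\,e^{\lambda(r+V^\pi(s')-Q^\pi(s,a))}\le e^{\lambda^2\sigma_h^2/2}\qquad\text{for all }\lambda\in\mathbb R .$$

### 2.2 Q-Learning with an Ensemble

We have $N$ independent samples from each state-action pair, divided into $K$ disjoint folds of size $n=N/K$. Member $k$ computes
$$Q^k(s,a)=\frac1n\sum_{(r,s')\in\text{ fold }k\text{ of }(s,a)}\big(r+V^k(s')\big).\tag{1}$$
A *rule* computes the targets $V^1(s),\dots,V^K(s)$ from the array $(Q^j(s,a))_{j,a}$. It may depend on the height and on $N$, and may be randomized independently at each state. The ensemble average is $\bar Q=\frac1K\sum_kQ^k$.

Equation (1) is what the usual tabular update computes when the heights are processed in increasing order and the $i$th update of each entry has learning rate $1/i$. Other online schedules are treated in Sections 5 and 6.

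A *linear rule* is given by fixed $K\times K$ stochastic matrices $S_h$ and $E_h$, for selection and evaluation at height $h$:
$$a^k=\arg\max_a\sum_jS_h(k,j)Q^j(s,a),\qquad V^k(s)=\sum_jE_h(k,j)Q^j(s,a^k).$$
Ties are broken in a fixed order. QL is the case $K=1$. In EBQL, member $k$ selects and the other $K-1$ members evaluate with equal weights. DQL is EBQL with $K=2$.

### 2.3 Unanimous Rules

**Definition.** A rule is *unanimous* if, for every $k$:

1. $V^k(s)\ge\min_{j,a}Q^j(s,a)$.
2. If an action $a$ satisfies $\min_jQ^j(s,a)>\max_jQ^j(s,b)$ for all $b\ne a$, then $V^k(s)\ge\min_jQ^j(s,a)$.

The second condition applies only when every estimate of one action exceeds every estimate of every other action.

All linear rules are unanimous. So are the tabular targets of weighted DQL (Zhang et al., 2017), clipped DQL (Fujimoto et al., 2018), Maxmin Q-learning (Lan et al., 2020) and REDQ (X. Chen et al., 2021). Choosing the number of selecting members from the current array, in the spirit of the extension suggested by Peer et al., also gives a unanimous rule. Explicit penalties and soft maxima are in general not unanimous.

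## 3 Related Work

**Estimation bias.** The sign guarantees of van Hasselt (2010) and Peer et al. (2021) concern one backup with independent estimators. Lan et al. (2020) and X. Chen et al. (2021) also analyze the bias of one backup. Ren et al. (2021) show that the approximate fixed points of DQL do not overestimate, in a model where each backup sees fresh independent noise. These results are consistent with ours, since their assumptions exclude the dependence we study. Convergence rates and mean-squared errors are studied by Xiong et al. (2020), Weng et al. (2020) and Li et al. (2021).

**Dependence between members.** Fujimoto et al. (2018) remark that two critics which appear in each other's targets are not independent. Ghasemipour et al. (2022) prove that shared pessimistic targets can give optimistic policy evaluation under function approximation. Nagarajan et al. (2025) measure overestimation in deep DQL and relate it to shared parameters and data. Our lower bounds need no shared parameters, samples or targets.

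**Sample splitting.** Fresh data for each adaptive round is a standard device in dynamic programming (Bagnell et al., 2003) and adaptive data analysis (Dwork et al., 2015). Broadie & Glasserman (1997) obtain a low-biased estimate of a nested maximum by simulating independent subtrees, at a cost exponential in $H$. Selecting with another estimator and evaluating with one's own appears in van Hasselt et al. (2018), Na & Lee (2024) and B. Chen et al. (2026). Our ring combines this target with sample splitting. To our knowledge, the necessity of $H$ members and the matching bounds are new.

## 4 Estimating a Nested Maximum

Most of our hard instances are trees. In $\mathcal T(m_1,\dots,m_{H-1})$, a state of height $h<H$ has $m_h$ actions. The single state of height $H$ has one action, and this pair is the *root*. Each pair above height one has reward zero and leads to a state of its own. The pairs of height one are the *leaves*, and they all have the same reward distribution. Thus $Q^*$ equals the mean leaf reward everywhere.

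### 4.1 The Double and Ensemble Estimators

Two nested maxima already make DQL positively biased, and the bias has a closed form.

**Proposition 1.** *Consider $\mathcal T(m,M)$ with $m,M\ge2$ and leaf rewards that have mean zero and a density. Let $\mu_m>0$ be the expected maximum of $m$ independent fold means. At the root, DQL satisfies*
$$\mathbb E\,Q^k=\frac{M-1}{M+m-1}\,\mu_m .$$

Enlarging the ensemble of EBQL does not repair this.

**Theorem 1.** *For every $K\ge2$ and $\eta\in(0,1)$ there are $m,M$ with the following property. On $\mathcal T(m,M)$ with $\mathcal N(0,\sigma^2)$ leaves, for every $N$ and $k$, the root estimates satisfy*
$$(1-\eta)\,\sigma\sqrt{\frac{2\log(mM)}N}\;\le\;\mathbb E\,Q^k_{\rm EBQL}\;\le\;\mathbb E\,Q_{\rm QL}\;\le\;\sigma\sqrt{\frac{2\log(mM)}N}.$$

Both proofs are in Appendix A. The first maximization finds leaves that one member overrates. The second picks, among those, a leaf that the other members overrate too.

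### 4.2 Arbitrary Ensembles

This leads to the central question:

> *How many estimators are needed to prevent overestimation over $H$ steps?*

Fix a tree and a level $t$. For a pair of height $h$, let
$$u_h=P\big(\min_kQ^k>t\big),\qquad q_h=P\big(\max_kQ^k>t\big).$$

**Lemma 1 (Survival of unanimous errors).** *Every unanimous rule satisfies*
$$u_{h+1}\ge m_h(1-q_h)^{m_h-1}u_h .$$

*Proof.* The estimate vectors of the $m_h$ actions of a state are i.i.d., because their subtrees are disjoint. The right-hand side is the probability that one action has all its estimates above $t$ and the others have none. On this event all targets exceed $t$. They are the estimates of the parent pair. ∎

So an ensemble that keeps overestimation rare lets its unanimous errors become more frequent at every step.

**Theorem 2 (The required size).** *Fix $H$, $K$ and $n$. There is a unanimous rule with $\mathbb E\,\bar Q\le Q^*$ in every MDP of horizon $H$ with rewards in $[0,1]$ if and only if $K\ge H$. If $H\ge2K$, every unanimous rule already fails on a tree with at most $30K$ actions per state.*

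The proof is in Appendix B. For linear rules we also determine the order of the bias below the threshold.

**Theorem 3.** *Fix a linear rule with $K\le H-2$. There are $c,C>0$, depending only on the rule, such that for every $A\ge C$ some MDP in $\mathcal M(H,A,\sigma)$ has a pair $(s,a)$ and a member $k$ with*
$$\mathbb E\,Q^k(s,a)-Q^*(s,a)\ge c\,\sigma\sqrt{\frac{\log A}{N}}\qquad\text{for all }N\ge C\log A .$$

The proof is in Appendix C. For comparison, the bias of QL is at most $\sigma\sqrt{2(H-1)\log A/N}$, by Lemma 2 in Appendix D. Hence no choice of weights improves its dependence on $A$ or $N$.

Larger ensembles leave fewer samples for each member, so it remains to ask what the best size achieves. The individual members select the actions, so we measure their overestimation. Call $t$ *valid* for a rule if
$$P\big(\max_kQ^k(s,a)>Q^*(s,a)+t\big)\le\delta$$
for each pair of each MDP in $\mathcal M(H,A,\sigma)$. Let $\varepsilon^*$ be the infimum of the valid $t$ over all ensemble sizes and all unanimous rules.

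**Theorem 4 (Minimax overestimation).** *Let $A\ge2$, $\delta\le1/4$ and $H\mid N$, and put*
$$\Lambda=\log\frac1\delta+(H-1)\log\min\Big\{A,\frac1\delta\Big\}.$$
*Then*
$$\varepsilon^*\ge c_\delta\,\sigma\sqrt{2\Lambda/N},$$
*where $c_\delta$ depends only on $\delta$, is bounded away from zero, and tends to $1$ as $\delta\to0$. Conversely:*

1. *If $A\le1/\delta$, then $\sigma\sqrt{2\Lambda/N}$ is valid for QL.*
2. *If $A>1/\delta$, then $\sigma\sqrt{2(\Lambda+H\log H)/N}$ is valid for the ring of Section 5 with $K=H$.*

The proof is in Appendix E. The bounds match in the leading constant as $\delta\to0$. This holds uniformly in $H$ in the first case, and whenever $\log H=o(\log(1/\delta))$ in the second.

By this criterion, an asymptotically optimal ensemble size is therefore either $1$ or $H$. With many actions, the optimal split gives each member a fraction $1/H$ of the data. If the members are exchangeable, the lower bound applies to each one separately, with probability $\delta/K$ in place of $\delta$. Allowing the members to share samples reduces the lower bound by at most a factor of two (Appendix E).

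## 5 Ring Q-Learning

To attain the threshold, a member's data should take as long as possible to reach its own selector. We arrange the members in a cycle, with indices modulo $K$, and set
$$\pi^k(s)=\arg\max_aQ^{k+1}(s,a),\qquad V^k(s)=Q^k(s,\pi^k(s)).\tag{2}$$
This is a linear rule, and it does not depend on the height.

**Theorem 5.** *Let $K\ge H$. In every MDP in $\mathcal M(H,A,\sigma)$, rule (2) has the following properties.*

1. *$\mathbb E\,Q^k\le Q^*$ for every $k$.*
2. *At each pair, for all $t\ge0$,*
$$P(Q^k>Q^*+t)\le e^{-nt^2/2\sigma^2},\qquad P(\bar Q>Q^*+t)\le e^{-(K-H+1)\,nt^2/2\sigma^2}.$$
3. *If the MDP has $L$ pairs, then with probability at least $1-\delta$,*
$$\max_k\|Q^k-Q^*\|_\infty\le H^2\sigma\sqrt{2\log(2KL/\delta)/n}.$$

The proof is in Appendix D. By part 2, each of the $H-1$ maximizations costs the average one fold, regardless of the numbers of states and actions. For $H=2$ this leaves $N(K-1)/K$ samples, the number used for evaluation in the proxy identity of Peer et al. Part 3 shows that the ring is also consistent.

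**Algorithm 1: Ring Q-Learning**

> Initialize $Q^1,\dots,Q^K$. For $t=1,2,\dots$:
>
> 1. Choose a pair $(s,a)$, a member $k$ and a rate $\alpha_t\in[0,1]$.
> 2. Draw a fresh transition $(r,s')$ and let $\hat a=\arg\max_bQ^{k+1}(s',b)$.
> 3. Set $Q^k(s,a)\leftarrow(1-\alpha_t)Q^k(s,a)+\alpha_t\big(r+Q^k(s',\hat a)\big)$.

The same threshold holds online. In the *round-robin schedule*, all tables start at zero. In round $t$, member $t\bmod K$ is updated at every pair, with a fresh sample and a constant rate $\alpha\in(0,1)$. The targets are computed from the tables before the round.

**Proposition 2.** *If $K\ge H$, the initial tables are deterministic and at most $Q^*$, and the choices in step 1 are independent of the samples, then Algorithm 1 satisfies $\mathbb E\,Q^k\le Q^*$ at all times. If $K<H$, then under the round-robin schedule every unanimous rule has $\mathbb E\,\bar Q(s,a)>Q^*(s,a)$ at some time and pair, in some MDP of horizon $H$ with rewards in $[0,1]$.*

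The proof is in Appendix F.

## 6 Tabular Example – Three-State MDP

Overestimation does not require a large tree or batch updates. Consider an MDP with discount $\gamma\in(0,1)$ and states $s_0,s_1,s_2$. At $s_0$, action $i\in\{1,2\}$ has reward zero and leads to $s_i$. Each of $s_1,s_2$ has two actions if $K=2$, and one action if $K\ge3$. These actions have $\mathcal N(0,\sigma^2)$ rewards and return to $s_0$. Thus $Q^*=0$.

**Theorem 6.** *There is a universal $c>0$ such that, for every $K\ge2$ and $\alpha\le1/2$, EBQL with the round-robin schedule satisfies, for every member and pair,*
$$\lim_{t\to\infty}\mathbb E\,Q^k_t(s,a)\ge\frac{c\,\gamma^3\sigma}{1-\gamma}\sqrt{\frac\alpha K}.$$

The proof is in Appendix G. The case $K=2$ is tabular DQL with alternating updates. The bias is created by the selection at $s_0$ and accumulates around the loop.

## 7 Summary and Future Work

Separating selection from evaluation protects one maximization. Protecting $H-1$ nested maximizations with a unanimous rule takes $H$ estimators, and they must be connected suitably: a ring succeeds, while EBQL fails at horizon three for every $K$.

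The lower bounds concern the ensemble as a whole. One can always run QL on one fold and evaluate its greedy policy on another. The second table then has no positive bias, but the table that selects the actions still does. A designer with fewer than $H$ members must therefore accept an overestimating member or give up unanimity, for example through an explicit penalty.

Several questions remain. For nonlinear rules we determine the sign of the bias and the minimax upper tail, but not the worst-case size of the mean bias. Theorem 3 leaves out the case $K=H-1$. Our online results assume a schedule independent of the samples, and so do not cover greedy exploration.

## A Proofs of Proposition 1 and Theorem 1

Index the leaves by $(i,j)\in[M]\times[m]$. Let $Z^k_{ij}$ be the fold means, and put
$$J_i^k=\arg\max_jZ^k_{ij},\qquad Y_i^k=\frac1{K-1}\sum_{l\ne k}Z^l_{iJ_i^k},\qquad I=\arg\max_iY_i^1 .$$
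At the root, $Q^1=\frac1{K-1}\sum_{k\ne1}Y_I^k$. By symmetry it suffices to treat member 1.

Condition on all the $Z^1_{ij}$. The indices $J_i^1$ are then fixed. The $Y_i^1$ are i.i.d., with a law that does not depend on the conditioning, and they are independent of the leaves $(i,j)$ with $j\ne J_i^1$. In particular, $I$ is uniform and independent of $Z^1$.

**Proposition 1.** Here $Q^1=Z^1_{IJ_I^2}$. Given $Z^1$ and $I$, the entry $Z^2_{IJ^1_I}$ is a maximum of $M$ independent fold means. The other $m-1$ entries of that row of $Z^2$ are fresh fold means. So $J_I^2=J_I^1$ with probability $M/(M+m-1)$, and $J^2_I$ equals each other index with probability $1/(M+m-1)$.

The largest entry of a row of $Z^1$ has mean $\mu_m$. The sum of the other entries has mean $-\mu_m$. Hence $\mathbb E\,Q^1=(M-1)\mu_m/(M+m-1)$. ∎

**Theorem 1, lower bound.** Measure in units of $\sigma/\sqrt n$, so that the $Z^k_{ij}$ are standard normal. Take $M=\lceil m^{(K-1)(1+\eta)}\rceil$, put $\ell=\sqrt{2\log m}$ and $J=J_I^1$, and let $m\to\infty$.

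The variable $Y_i^1$ is $\mathcal N(0,1/(K-1))$ and is independent of the residuals $Z^k_{iJ^1_i}-Y_i^1$ for $k\ne1$. Consequently, in probability, for each $k\ne1$,
$$Z^1_{IJ}/\ell\to1,\qquad Z^k_{IJ}/\ell\to\sqrt{1+\eta},\qquad\max_{j\ne J}Z^k_{Ij}/\ell\to1 .$$
With probability tending to one, all members therefore select leaf $J$ in row $I$, and
$$Q^1\ge\min_kZ^k_{IJ}\ge(1-o(1))\ell .$$
Also $|Q^1|\le\max|Z^k_{ij}|$, which has $L^2$ norm $O(\ell)$. By Cauchy–Schwarz, $\mathbb E\,Q^1\ge(1-o(1))\ell$.

In the original units, $\ell$ equals $\sigma\sqrt{2K\log m/N}$. For large $m$ we have $\log(mM)\le(1+\eta)K\log m$, and $(1+\eta)^{-1/2}>1-\eta$. This gives the bound.

**Theorem 1, upper bounds.** At any state, EBQL satisfies
$$\frac1K\sum_kV^k=\frac1{K(K-1)}\sum_k\Big(K\bar Q(a^k)-\max_aQ^k(a)\Big)\le\max_a\bar Q(a).$$
So $\bar Q$ at the root is at most the largest pooled leaf mean, which is $Q_{\rm QL}$. The last inequality is the standard bound for a maximum of Gaussians. ∎

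## B Proof of Theorem 2

Sufficiency is Theorem 5(1). For necessity, let $K<H$. Consider $\mathcal T(m,\dots,m)$ with Bernoulli leaves of mean $p=1/(2Nm)$, and take the level $t=1/(2n)$.

A leaf estimate exceeds $t$ whenever its fold contains a success. Since $np\le1$,
$$u_1=\big(1-(1-p)^n\big)^K\ge(np/2)^K=(4Km)^{-K}.$$

Suppose that $\mathbb E\,\bar Q\le p$ at every pair. All estimates are nonnegative, by the first condition of unanimity. Markov's inequality gives
$$q_h\le P\big(\bar Q>1/(2N)\big)\le1/m .$$
Since $(1-1/m)^{m-1}\ge1/e$, Lemma 1 yields
$$1/m\ge q_H\ge u_H\ge(m/e)^{H-1}(4Km)^{-K}.$$
Thus $m^{H-K}\le e^{H-1}(4K)^K$, which is false for large $m$. If $H\ge2K$, the right-hand side is at most $(4e^2K)^{H-K}$, so the inequality is false for $m=30K$. ∎

## C Proof of Theorem 3

We build an MDP in which a selector's score increases with the noise of every fold that can reach it, including a fold used by its evaluator.

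All rewards are centered Gaussians, so every policy has value zero. A reward of *level* $b\in[0,1]$ has standard deviation $b\sigma/\sqrt{K+1}$. Only heights up to $K+1$ carry noise, so the noise condition holds. We measure in units of $\sigma/\sqrt{(K+1)n}$. The fold means of a level-$b$ reward then form $b$ times a standard Gaussian vector in $\mathbb R^K$.

A *decoy* is a noisy action followed by a deterministic path with zero rewards. It suffices to find a state of height at most $K+1$ with $\mathbb E\,V^k\ge c\sqrt{\log A}$, because a zero-reward action leading to it has $Q^k=V^k$.

Suppose first that the rows $S_h(k,\cdot)$ and $E_h(k,\cdot)$ have positive inner product for some $h\le K+1$ and some $k$. A state of height $h$ with $A$ decoys of level one then suffices, by Gaussian regression of the evaluation on the selection score. From now on, assume that these rows always have disjoint supports.

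**Step 1: a fold reaches both a selector and its evaluator.** Form a directed graph on the nodes $(h,k)$. Node $(h+1,k)$ has an *evaluation edge* to $(h,j)$ if $E_h(k,j)>0$. For $h\ge2$, it also has a *selection edge* to $(h,j)$ if $S_h(k,j)>0$.

Let $D_h^k$ be the set of $j$ for which $(1,j)$ is reachable from $(h,k)$. Let $W_h^k\subseteq D_h^k$ be the nonempty subset reachable by evaluation edges alone. Put
$$G_h^k=\bigcup_{j:\,S_h(k,j)>0}D_h^j .$$
For $h\ge2$ we have $D_{h+1}^k\supseteq W_{h+1}^k\cup G_h^k$. If this union were disjoint for all $k$ and all $2\le h\le K+1$, then $\min_k|D_h^k|$ would increase $K$ times and exceed $K$. So we can fix $2\le h_0\le K+1$ and $k_0$ with
$$W^{k_0}_{h_0+1}\cap G^{k_0}_{h_0}\ne\emptyset.\tag{3}$$

**Step 2: an idealized score.** Let $\theta_h^k=2\sqrt K\,\|S_h(k,\cdot)\|_2$, so that $\theta_h^k\ge2$. For $z\in\mathbb R^K$, define $F_1=z$, $F_2=E_1z$, and
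$$F^k_{h+1}=\frac12(E_hF_h)^k\Big(1+\frac{(S_hF_h)^k_+}{\theta_h^k}\Big)\qquad(h\ge2).$$
If $\|z\|_\infty\le2$, then $\|F_h\|_\infty\le2$ for all $h$. Put $g=(S_{h_0}F_{h_0})^{k_0}$ and $f=(E_{h_0}F_{h_0})^{k_0}$. Let $g^*$ be the maximum of $g$ on the Euclidean unit ball. We claim that $f(z)>0$ at every maximizer $z$.

On the nonnegative orthant, $g$ is a nonzero polynomial with nonnegative coefficients and no constant term. So $g^*>0$. By induction, $F_h(z)\le F_h(z_+)$. If a maximizer had a negative coordinate, then $z_+/\|z_+\|_2$ would be strictly better. Hence $z\ge0$.

Call a node $(h,k)$ *active* if, in this polynomial recursion at $z$, the derivative of $g$ with respect to the intermediate value $F_h^k$ is positive. All derivatives along edges are nonnegative. Moreover:

- The nodes $(h_0,j)$ with $S_{h_0}(k_0,j)>0$ are active.
- Evaluation edges have positive derivative, so they lead from active nodes to active nodes.
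- If $(1,j)$ is active, then $z_j>0$. Otherwise, multiplying $z$ by $\sqrt{1-\epsilon^2}$ and setting its $j$th coordinate to $\epsilon$ would increase $g$ for small $\epsilon$.
- If $(h,k)$ is active, the last two facts show that $z$ is positive on $W_h^k$. So $F_h^k>0$, and its selection edges have positive derivative too.

It follows that $z$ is positive on all of $G_{h_0}^{k_0}$. By (3), $f(z)>0$, as claimed. By compactness, there is $\kappa\in(0,1)$ such that
$$\|z\|_2\le1+\kappa\ \text{ and }\ g(z)\ge g^*-3\kappa\quad\Longrightarrow\quad f(z)\ge2\kappa.\tag{4}$$

**Step 3: the MDP.** Fix an integer $J$ and $\epsilon\in(0,1)$, to be chosen below. For a large integer $M$, let $\ell=\sqrt{2\log M}$ and $m=\lceil M^{4K/\epsilon^2}\rceil$. A *gadget* is built as follows.

- At height one it has a source state with one action of level one. Call its estimate vector $Z$.
- At each height $2\le h<h_0$ it has states $s_{h,0},\dots,s_{h,J}$. Each has a zero-reward *main action*. For $j\ge1$, the state $s_{h,j}$ also has $m$ decoys of level $\epsilon j/J$.
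- A main action of height two leads to the source. A main action of height $h+1\ge3$ leads to $s_{h,0}$ with probability $1/2$, and to each other $s_{h,j}$ with probability $1/(2J)$.

The top state has height $h_0$ and $M$ main actions, each entering its own gadget. As $M\to\infty$, the following events hold together with probability tending to one, uniformly over $N\ge C\log M$ for a large $C$.

(a) Every gadget has $\|Z\|_2\le(1+\kappa)\ell$, and some gadget has $g(Z/\ell)\ge g^*-\kappa$. In one gadget, the first condition fails with probability $M^{-(1+\kappa)^2+o(1)}$. The second holds with probability at least $M^{-1+c'}$ for some $c'>0$, since $\{g>g^*-\kappa\}$ contains a closed ball inside the open unit ball.

(b) At every $s_{h,j}$ with $j\ge1$, the best decoy of each member $k$ has a score within $3\epsilon\ell$ of $\ell\theta_h^kj/J$, and an evaluation of absolute value at most $2\epsilon\ell$. Indeed, a maximum of $m$ standard normals has mean $(2\sqrt K/\epsilon+o(1))\ell$, and deviates from it by more than $2\ell$ with probability at most $2M^{-4}$. The evaluations are independent of the scores, because the supports are disjoint. A union bound over the $O(M)$ states applies.

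(c) Every empirical transition distribution is within $\epsilon$ of the true one in $\ell_1$ distance. This follows from Hoeffding's inequality and a union bound.

Work on these events. Let $e_h$ be the largest value of $\|X/\ell-F_h(Z/\ell)\|_\infty$, where $X$ is the estimate vector of a main action of height $h$ and $Z$ belongs to its gadget. Then $e_2=0$.

At $s_{h,j}$, member $k$ compares $(S_hF_h)^k$ with $\theta_h^kj/J$, up to an error of $e_h+3\epsilon$. It therefore selects the main action for a fraction
$$(S_hF_h)^k_+/\theta_h^k+O(e_h+\epsilon+1/J)$$
of the indices $j\in[J]$. In units of $\ell$, the main action is evaluated as $(E_hF_h)^k$ up to $e_h$, and a decoy as zero up to $2\epsilon$. Averaging and using (c) gives $e_{h+1}=O(e_h+\epsilon+1/J)$, with an absolute constant, as long as $e_h\le1$. Choose $J$ and $\epsilon$ so that every $e_h\le\kappa$.

By (a), the gadget that member $k_0$ selects at the top state has $g(Z/\ell)\ge g^*-3\kappa$. By (4), $V^{k_0}\ge\kappa\ell$.

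Every estimate is bounded in absolute value by the largest absolute value of $M^{O(1)}$ standard normals, which has $L^2$ norm $O(\ell)$. So $\mathbb E\,V^{k_0}\ge\kappa\ell/2$ for large $M$. Finally, take the largest $M$ with $m+1\le A$. Then $\ell$ is of order $\sqrt{\log A}$. ∎

## D Proof of Theorem 5

**Lemma 2.** *Consider an MDP in $\mathcal M(H,A,\sigma)$. For a fixed deterministic policy $\pi$, let $\hat Q^\pi$ be computed by (1) from one fold, with targets $\hat V^\pi(s)=\hat Q^\pi(s,\pi(s))$. Then $\hat Q^\pi$ is unbiased, and at every pair*
$$\mathbb E\,e^{\lambda(\hat Q^\pi-Q^\pi)}\le e^{\lambda^2\sigma^2/2n}\quad(\lambda\in\mathbb R),\qquad\mathbb E\,e^{\lambda(Q_{\rm QL}-Q^*)}\le A^{H-1}e^{\lambda^2\sigma^2/2N}\quad(\lambda\ge0).$$

*Proof.* At a pair of height $h$,
$$\hat Q^\pi-Q^\pi=\frac1n\sum_i\big(r_i+V^\pi(s_i')-Q^\pi\big)+\frac1n\sum_i(\hat V^\pi-V^\pi)(s_i').$$
The estimates at lower heights are independent of the samples at this pair, which gives unbiasedness by induction. Given these samples, Jensen's inequality bounds the moment generating function of the second term by its largest value at a state of height $h-1$. The first term then contributes a factor of at most $e^{\lambda^2\sigma_h^2/2n}$.

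For QL, argue in the same way with $V^*$. The bound $e^{\lambda(V-V^*)(s)}\le\sum_ae^{\lambda(Q-Q^*)(s,a)}$ costs a factor $A$ at each of the $H-1$ maximizations. ∎

**Parts 1 and 2.** By induction, the entries of $Q^k$ at height $h$ depend only on folds $k,\dots,k+h-1$. So $\pi^k$, restricted to heights below $H$, depends only on folds $k+1,\dots,k+H-1$. These do not include fold $k$, because $K\ge H$.

Given the other folds, $Q^k$ is therefore the evaluation of a fixed policy on fold $k$. Lemma 2 and $Q^{\pi^k}\le Q^*$ give part 1. They also give, for $\lambda\ge0$,
$$\mathbb E\big[e^{\lambda(Q^k-Q^*)}\mid\text{all folds except }k\big]\le e^{\lambda^2\sigma^2/2n}.\tag{5}$$

Let $B=K-H+1$. For $k<k'\le B$, the table $Q^{k'}$ does not depend on fold $k$. Applying (5) successively to $k=1,\dots,B$ gives
$$\mathbb E\exp\Big(\frac\lambda B\sum_{k=1}^B(Q^k-Q^*)\Big)\le e^{\lambda^2\sigma^2/2nB}.$$
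The same holds for each of the $K$ rotations of this block, and $\bar Q$ is the mean of the $K$ block averages. By Jensen's inequality, as in Hoeffding (1963), the bound holds for $\bar Q-Q^*$. Chernoff's bound gives both statements of part 2.

**Part 3.** Let $\eta=\sigma\sqrt{2\log(2KL/\delta)/n}$. By Lemma 2 and a union bound, with probability at least $1-\delta$ we have $\|Q^k-Q^{\pi^k}\|_\infty\le\eta$ for all $k$. We now follow the usual argument for approximate policy iteration (Bertsekas & Tsitsiklis, 1996).

Let $d_h$ and $\Delta_h$ be the maxima of $V^{\pi^{k+1}}-V^{\pi^k}$ and $V^*-V^{\pi^k}$, over $k$ and the states of height $h$. At such a state,
$$V^{\pi^k}(s)\ge Q^{\pi^{k+1}}(s,\pi^k(s))-d_{h-1}\ge\max_aQ^{\pi^{k+1}}(s,a)-2\eta-d_{h-1}.$$
Hence $d_h\le2h\eta$ and $\Delta_h\le\Delta_{h-1}+2h\eta$. So $\Delta_{H-1}\le H(H-1)\eta$, and $\|Q^k-Q^*\|_\infty\le H^2\eta$. ∎

## E Proof of Theorem 4

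The first upper bound follows from Lemma 2 and Chernoff's bound. The second follows from Theorem 5(2) and a union bound over the $H$ members, since $\Lambda=H\log(1/\delta)$ in that case.

For the lower bound, let $t$ be valid for a unanimous rule of any size $K$. Put $\lambda=\log(1/\delta)$ and $m=\min\{A,\lfloor1/\delta\rfloor\}$. The tree $\mathcal T(m,\dots,m)$ with $\mathcal N(0,\sigma^2)$ leaves belongs to the class, so $q_h\le\delta$ for all $h$. Lemma 1 gives
$$\delta\ge u_H\ge\big(m(1-\delta)^{m-1}\big)^{H-1}u_1 .$$
Concavity of the logarithm on $[1,1/\delta]$ gives
$$(m-1)\log\frac1{1-\delta}\le\frac{m-1}{1/\delta-1}\le\frac{\log m}\lambda .$$
Therefore
$$\log\frac1{u_1}\ge\lambda+(H-1)\Big(1-\frac1\lambda\Big)\log m\ge a_\delta\Lambda,\qquad a_\delta=\Big(1-\frac1\lambda\Big)\frac{\log\lfloor1/\delta\rfloor}\lambda.\tag{6}$$

Let $\bar\Phi$ be the standard normal tail and $x=t\sqrt n/\sigma$. Then $u_1=\bar\Phi(x)^K$ and $\bar\Phi(x)\le q_1\le\delta$. Define
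$$b_\delta=\sup\big\{-2y^{-2}\log\bar\Phi(y):\ \bar\Phi(y)\le\delta\big\}.$$
We obtain $\log(1/u_1)\le b_\delta Kx^2/2=b_\delta Nt^2/2\sigma^2$. Together with (6), this proves the bound with $c_\delta=\sqrt{a_\delta/b_\delta}$. For $\delta\le1/4$, $a_\delta$ is bounded away from zero and $b_\delta$ is bounded. Both tend to $1$ as $\delta\to0$. ∎

**Shared samples.** Suppose that each member uses an arbitrary fixed weighted average of the $N$ samples in (1). Lemma 1 and (6) still hold. By symmetry, if the leaf mean were $2t$, all members would exceed $t$ at a leaf with probability $1-q_1\ge1/2$. The Neyman–Pearson lemma then gives $u_1\ge\bar\Phi(2t\sqrt N/\sigma)$. Since $u_1\le\delta$, the same calculation yields the lower bound with $c_\delta/2$.

## F Proof of Proposition 2

**Sufficiency.** Condition on the schedule. By induction on time, the entries of $Q^j$ at height $h$ depend only on the samples of members $j,\dots,j+h-1$.

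Now condition also on the samples of all members except $k$. The action that member $k+1$ selects is then fixed, at every time and every state of height below $H$. Each new transition is independent of the current $Q^k$. So if the conditional mean of $Q^k$ is at most $Q^*$, the next target has conditional mean at most $\mathbb E[r+V^*(s')]=Q^*(s,a)$. The update preserves the inequality.

**Necessity.** Let $T=KH$ and $\kappa=\alpha(1-\alpha)^H$. Use $\mathcal T(m,\dots,m)$ with Bernoulli leaves of mean $p=\kappa^H/(TKm)$. All estimates are nonnegative.

Call a pair of height $h$ *high* if $Q_t^k\ge\kappa^h$ for all $k$ and all $Kh\le t\le T$. Call it *low* if $Q^k_t<\kappa^h$ for all these $k$ and $t$. Let $u_h$ be the probability of being high, and $q_h$ that of not being low.

A leaf is high if each member's first sample is a success, so $u_1\ge p^K$. Suppose that one action of a state of height $h$ is high and the others are low. The targets in rounds $Kh+1,\dots,K(h+1)$ are then at least $\kappa^h$. Each keeps weight at least $\kappa$ until time $T$, so the parent pair is high. Thus the inequality of Lemma 1 holds for these $u_h$ and $q_h$.

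If $\mathbb E\,\bar Q_t\le p$ always, Markov's inequality and a union bound give $q_h\le TKp/\kappa^H=1/m$. Hence $1/m\ge(m/e)^{H-1}p^K$. For $K<H$, this is false when $m$ is large. ∎

## G Proof of Theorem 6

**Reduction to one selection.** Write $Q_t$ for the table produced in round $t$, with $Q_t=0$ for $t\le0$. Put $\rho=1-\alpha$, and for any sequence let $\tilde X_t=\frac1{K-1}\sum_{j=1}^{K-1}X_{t-j}$. In round $t$, the selector is $Q_{t-K}$ and the evaluator is $\tilde Q_t$.

Adding a constant to all actions of a state does not affect selection. By induction,
$$Q_t(s_i,a)=Z_t(i,a)+b_t\quad(i=1,2),\qquad Q_t(s_0,i)=\gamma Y_t(i)+d_t,$$
where
$$Z_t=\rho Z_{t-K}+\alpha r_t,\qquad Y_t(i)=\rho Y_{t-K}(i)+\alpha\tilde Z_t\big(i,\arg\max_aZ_{t-K}(i,a)\big),$$
$$d_t=\rho d_{t-K}+\alpha\gamma\tilde b_t,\qquad b_t=\rho b_{t-K}+\alpha\gamma(\tilde d_t+\gamma G_t),\qquad G_t=\tilde Y_t\big(\arg\max_iY_{t-K}(i)\big).$$
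The variables $Z_t$ in different residue classes modulo $K$ are independent and centered. So $\mathbb EZ_t=\mathbb EY_t=0$.

Moving the starting time to $-\infty$ gives stationary versions of $Z$ and $Y$. The geometric series converge in $L^2$, and ties have probability zero in the limit. Hence $\mathbb EG_t$ converges to its stationary value $g$. The recursion for $(\mathbb Eb_t,\mathbb Ed_t)$ is a contraction, so
$$\mathbb Eb_t\to\frac{\gamma^2g}{1-\gamma^2},\qquad\mathbb Ed_t\to\frac{\gamma^3g}{1-\gamma^2}.$$
It remains to show that $g\ge c\nu/\sqrt K$, where $\nu^2=\alpha\sigma^2/(2-\alpha)$ is the stationary variance of $Z_t$. The two branches $i=1,2$ are i.i.d., and we drop the index $i$.

**The case $K\ge3$.** Here $Y_t=\sum_{l\ge0}\alpha\rho^l\tilde Z_{t-Kl}$ is Gaussian, with variance at most $\nu^2/(K-1)$.

For $1\le j<K$, the averages $\tilde Z_{-Kl}$ and $\tilde Z_{j-Kl'}$ have $K-2$ residue classes in common. In each such class, the two terms have covariance at least $\nu^2\rho^{l+l'+1}$. Since $\alpha/(1-\rho^2)\ge1/2$ and $\rho\ge1/2$,
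$$\mathrm{Cov}(Y_0,Y_j)\ge\frac{(K-2)\nu^2}{8(K-1)^2}.$$
Gaussian regression now gives
$$g=\frac{\mathrm{Cov}(Y_0,\tilde Y_K)}{\sqrt{\pi\,\mathrm{Var}\,Y_0}}\ge\frac{\nu}{16\sqrt{\pi K}}.$$

**The case $K=2$.** Let $B_t$ and $D_t$ be the half-sum and half-difference of $Z_t$ over the two actions. Rescale them to have variance one, so that we need $g\ge c$. They are independent Gaussian processes, and the even and odd subsequences of each are independent. We have $Y_t=\bar B_t+U_t$, where
$$\bar B_t=\sum_{l\ge0}\alpha\rho^lB_{t-1-2l},\qquad U_t=\sum_{l\ge0}\alpha\rho^lD_{t-1-2l}\,\mathrm{sgn}\,D_{t-2-2l}.$$

Let $Y_0'$ belong to the other branch, and let $\varphi$ be the density of $Y_0'-\bar B_0$. The variable $\bar B_1$ is centered and independent of $(Y_0,Y_0')$. Therefore
$$g=2\,\mathbb E\big[Y_1\mathbf 1\{Y_0>Y_0'\}\big]=2\int\varphi(w)\psi(w)\,dw,\qquad\psi(w)=\mathbb E\big[U_1\mathbf 1\{U_0>w\}\big].\tag{7}$$

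*The function $\psi$ is nonnegative.* Put $\xi_t=\mathrm{sgn}(D_{t-1}D_{t-2})$. On a finite window, the Gaussian density of $D$ depends on the signs only through $\exp(\beta\sum_tD_tD_{t-2})$, with $\beta>0$. Moreover, $D_tD_{t-2}=|D_tD_{t-2}|\,\xi_t\xi_{t+1}$. Given $|D|$, the sequence $\xi$ is thus a ferromagnetic Ising chain with no external field.

The FKG inequality (Fortuin et al., 1971) states that increasing functions of such a chain have nonnegative covariance. Given $|D|$, the truncations of $U_0$ and $U_1$ are increasing in $\xi$ and have mean zero. Passing to the limit gives $\psi\ge0$ almost everywhere.

*Its mass near zero is bounded below.* Since $\mathbb EU_1=0$, we have $\psi(w)=\mathbb E[U_1(\mathbf 1\{U_0>w\}-\mathbf 1\{0>w\})]$. Integrating, and factoring over the even and odd subsequences, gives
$$\int\psi=\mathbb E[U_0U_1]=\frac2\pi\sum_{l,l'\ge0}\alpha^2\rho^{\,l+l'+|l-l'|+|l-l'-1|}\ge\frac{2\rho}\pi\Big(\frac\alpha{1-\rho^3}\Big)^2\ge\frac1{9\pi}.$$
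By Minkowski's inequality, $\mathbb E|U_t|^3\le\mathbb E|D_0|^3\le2$. Hence
$$\int_{|w|>30}\psi\le\mathbb E\big[|U_1|(|U_0|-30)_+\big]\le\frac{\mathbb E[|U_1|U_0^2]}{120}\le\frac1{60}.$$
It follows that $\int_{|w|\le30}\psi\ge1/60$.

Finally, $\bar B_0$ is Gaussian with variance in $[1/4,1]$. Also $\mathbb E(Y_0')^2\le2$, so $P(|Y_0'|\le2)\ge1/2$. Thus $\varphi$ is bounded below on $[-30,30]$ by a universal positive constant, and (7) gives $g\ge c$. ∎
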